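# Limits of Stratified Magic: Lower Bounds for Demand-Driven Rewriting of Datalog with Negation on Unordered Databases

Claude

*Autonomous unpublished manuscript*

## Abstract

Magic sets and demand transformation rewrite Datalog rules so that bottom-up evaluation does asymptotically no more work than top-down evaluation. For rules with stratified negation, the result need not be stratified. Known general remedies either weaken the demand or change the evaluator.

This paper shows that, on unordered databases, no transformation into function-free stratified rules can match top-down evaluation in general. (1) For every $k\ge2$ we give six rules, and databases of size $N$, on which top-down evaluation takes $O(\log^2N)$ steps after indexing, while every equivalent stratified program infers $\Omega((N/\log^2N)^k)$ facts in the worst case. The original rules take $O(N^k)$ time bottom-up. The lower bound is unconditional. It allows any auxiliary predicates, any fixed number of strata, arithmetic on numbers, and quantifiers and aggregates over lower strata. (2) For plain stratified Datalog, a predicate dependency graph admits such gaps in rule firings exactly when a negative edge is reachable from a cycle. (3) Given a successor relation on the constants, two strata match top-down evaluation of non-floundering queries within a factor $O(\log N)$, counting the time to read the input.

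## 1 Introduction

A Datalog query often depends on a small part of what the rules can infer. Top-down evaluation with tabling explores only that part. The magic set transformation [4] and demand transformation (DT) [21] achieve the same effect by rewriting the rules for an ordinary bottom-up engine.

With stratified negation, the rewritten rules may contain a cycle through negation. One line of work keeps the rules stratified by copying predicates or discarding bindings [1, 3, 7, 15]. Another accepts non-stratified rules and controls the order of inference [5, 11, 18, 19]. In the second line, Tekle and Liu [22] extend both DT and bottom-up evaluation, and prove that the combination is asymptotically as fast as top-down evaluation.

This leaves the question of whether the evaluator had to change. A transformation with the same guarantee and stratified output would work on every engine that supports stratified negation. Expressive power is no obstacle, since the given rules are already stratified. A negative answer must therefore bound the cost of all equivalent programs, including those that look nothing like magic sets.

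This paper gives that negative answer for function-free programs whose database constants are unordered, and identifies two settings where the answer is positive.

1. For each $k\ge 2$ there are rules and databases on which top-down evaluation takes polylogarithmically many steps, but every equivalent stratified program infers nearly $N^k$ facts in the worst case (Theorem 2). On these databases, the best stratified rewriting gains at most a polylogarithmic factor over no rewriting. Stratified aggregates do not help.
2. If no recursive predicate depends on a negated intensional predicate, a stratified rewriting matches top-down evaluation of non-floundering queries within a constant factor. Every other dependency graph has programs for which plain stratified rewriting loses a polynomial of arbitrarily high degree in firings (Theorem 3).
3. With a successor relation on the constants, two strata suffice for all non-floundering queries, at a logarithmic overhead (Theorem 4).

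Both positive results count the time to read the input.

## 2 Datalog with negation and aggregation

**Plain programs.** A rule has the form
$$p(\bar x)\leftarrow[\mathtt{not}]\,p_1(\bar x_1),\ \dots,\ [\mathtt{not}]\,p_n(\bar x_n).$$
The atom on the left is its *conclusion*, and the literals on the right are its *hypotheses*. Arguments are variables or constants, and each variable occurs in a positive hypothesis. Predicates that occur in conclusions are *intensional*, and the others are *extensional*. A *database* is a finite set of facts for extensional predicates. Its size $N$ is the number of these facts.

Rules are *stratified with $s$ strata* if the intensional predicates can be assigned strata $1,\dots,s$, with extensional predicates in stratum 0, so that two conditions hold. No positive hypothesis has a higher stratum than its conclusion, and each negated hypothesis has a lower one. A finite stratified set of rules is a *plain program*. Its *model* on a database is obtained by taking least fixed points one stratum at a time. Two programs are *equivalent* for a query if they give the same answers on all databases.

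**General programs.** The main lower bound holds for a larger language. Fix a set of *numbers*, disjoint from the constants of the database. Variables range over both numbers and constants. Values mentioned in the program count as numbers.

A *condition* is built from atoms, equalities, and arbitrary relations on numbers, using Boolean connectives and *aggregates*
$$F(\bar y;\ \bar z:\psi).$$
To evaluate an aggregate, collect all tuples $\bar z$ that satisfy the condition $\psi$, and replace each database constant in them by a blank. This gives a multiset. Then apply $F$, which may be any predicate of this multiset and the numbers $\bar y$. Both quantifiers, count, sum, min, and max are special cases.

A *general program* is a finite set of rules
$$p(\bar x)\leftarrow p_1(\bar x_1),\ \dots,\ p_n(\bar x_n),\ \varphi,$$
where no $p_i$ has a higher stratum than $p$, and the condition $\varphi$ uses only lower strata. Its model is defined as before and may be infinite. Every plain program is a general program. The *width* of a program is the least $w\ge1$ that bounds both the number of variables in each rule and the nesting depth of aggregates.

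General programs have no function symbols and no order on database constants. Their aggregates and universal quantifiers cannot refer to the stratum being computed.

**Firings.** A *firing* is a rule with an assignment to its free variables that makes its body true in the model. The *height* of an inferred fact is the round, within its stratum, in which it is first inferred. The height of a firing is the largest height of a hypothesis from the conclusion's stratum, or 0 if there is none. Every inferred fact is the conclusion of a firing of smaller height.

An isomorphism between databases, extended by the identity on numbers, preserves models, conditions, firings, and heights.

## 3 Demand-driven evaluation and challenge of staying stratified

Throughout, programs are fixed and costs are measured in terms of the database.

**Top-down evaluation.** By *Top-down* we mean left-to-right evaluation with variant tabling and no early completion, as in [21, 22]. We count its work as follows.

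A *subquery* is an intensional predicate with some arguments bound to constants. The given query is a subquery. A *step* consists of a subquery, a rule for its predicate, a number $i\ge0$, and an assignment. The assignment covers the variables in the bound arguments of the conclusion and in the first $i$ hypotheses. It must agree with the subquery and make those hypotheses true in the model. If hypothesis $i+1$ exists and is intensional, its atom under this assignment is also a subquery.

We write $T_{td}$ for the number of steps. It excludes the $O(N)$ time to read and index the database. A query is *non-floundering* if, in all binding patterns that arise from it, negated hypotheses have all their arguments bound.

**Bottom-up evaluation and demand transformation.** By *Bottom-up* we mean the method of Liu and Stoller [14], with rules decomposed from left to right. Its time is linear in $N$ plus the number of *prefix firings*, which are the assignments that make an initial segment of a rule's hypotheses true. Our lower bounds cover every other decomposition too, because the decomposed rules are again a stratified program.

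DT introduces a demand predicate for each predicate and binding pattern. It guards each rule by the demand for its conclusion, and adds a demand fact for the query. It also adds rules that infer demand for a hypothesis from the guard and the hypotheses to its left. Without negation, the resulting demand facts are the subqueries of Top-down, and the other inferred facts are their answers [21].

For every plain program and non-floundering query, the extended evaluation of Tekle and Liu answers the query in time $O(N+T_{td})$ [22, Theorem 2 and Corollary 2]. It repeatedly reaches a fixed point, settles a negated subquery, and resumes. The number of these rounds depends on the database.

**Challenge of staying stratified.** A stratified program has a fixed number of rounds. It may have to evaluate a negated predicate before it knows which arguments will be demanded.

***Example.*** Our running example is the following program $P_k$, for $k\ge2$, with the query `goal?`. Here `X` abbreviates `x1,...,xk`, and similarly for `Y`, `Z`, and `C`.

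```
goal         ← start(X), reach(X).                                    (R1)
reach(X)     ← end(x1), ..., end(xk).                                 (R2)
reach(X)     ← opt(x1,v), next(v,x1,y1), ..., next(v,xk,yk),
               not blocked(v,X), reach(Y).                            (R3)
blocked(v,X) ← test(v,s), key(s,x1,z1), ..., key(s,xk,zk), walk(s,Z). (R4)
walk(s,Z)    ← trans(s,C,s'), bit(z1,c1), ..., bit(zk,ck), accept(s'). (R5)
walk(s,Z)    ← trans(s,C,s'), bit(z1,c1), ..., bit(zk,ck), walk(s',Z). (R6)
```

The program searches for a path whose moves are not blocked, where blocking is another reachability problem. It has two strata, one negated hypothesis, and only linear recursion. The query is non-floundering. After DT, demand for `blocked` depends on demand for `reach`, which depends negatively on `blocked`. ∎

## 4 Hiding demand from stratified programs

We construct databases in which the search passes through a sequence of levels, with tests at each level. They have three properties.

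- The outcome of a test is invisible unless some inferred fact holds $k$ of its keys together.
- Far beyond the level where the search stops, symmetry multiplies any such fact into many.
- Within one stratum, inferences made when a test permits a move have counterparts when the test blocks it.

Together, these limit an inexpensive program to a few levels per stratum.

### 4.1 Databases

Fix $k\ge2$ and parameters $m\ge1$, $h\ge2$, and $L\ge1$. Bits and bit vectors are added modulo 2. Below, $j$ ranges over the *tracks* $1,\dots,k$, while $u\in\{0,1\}^m$, $\alpha\in\{0,1\}^k$, and $\beta\in\{0,1\}$.

A *gadget* is a triple $g=(t,\alpha,\nu)$ with $1\le t\le L$ and $1\le\nu\le h$. Its *level* is $t$, and its *positions* are $1,\dots,h$. Gadgets with the same $t$ and $\alpha$ are *siblings*. The constants are:

- *registers* $R(t,j,u)$, for $0\le t\le L$;
- *choices* $V(t,\alpha)$, for $1\le t\le L$;
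- *states* $S(g,p,\beta)$, for $0\le p\le h$;
- *bits* $B(g,p,j,\beta)$, for $1\le p\le h$;
- *keys* $K(g,j,u,a)$, for $a\in\{0,1\}^h$ with an even number of ones.

The last three kinds *belong to* $g$.

A *twist* $\tau$ assigns a value $\tau(g,p)\in\{0,1\}$ to each position of each gadget. Gadget $g$ is *odd* if $\sum_p\tau(g,p)=1$. The database $D(\tau)$ contains all facts of the following forms, where $g=(t,\alpha,\nu)$ and $1\le p\le h$:

$$
\begin{aligned}
&\mathtt{start}(R(0,1,0^m),\dots,R(0,k,0^m)),\qquad \mathtt{end}(R(L,j,u)),\\
&\mathtt{opt}(R(t-1,1,u),\,V(t,\alpha)),\\
&\mathtt{next}(V(t,\alpha),\,R(t-1,j,u),\,R(t,j,u_2\cdots u_m\alpha_j)),\\
&\mathtt{test}(V(t,\alpha),\,S(g,0,0)),\qquad \mathtt{accept}(S(g,h,1)),\\
&\mathtt{key}(S(g,0,0),\,R(t-1,j,u),\,K(g,j,u,a)),\\
&\mathtt{bit}(K(g,j,u,a),\,B(g,p,j,a_p)),\\
&\mathtt{trans}\big(S(g,p-1,\beta),\,B(g,p,1,\beta_1),\dots,B(g,p,k,\beta_k),\,S(g,p,\beta+\textstyle\sum_j\beta_j+\tau(g,p))\big).
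\end{aligned}
$$

Thus a register records the last $m$ choice bits of its track. Each gadget is a parity construction in the style of Cai, Fürer, and Immerman [6].

For $0\le t\le L$, define $\tau_t$ by
$$\tau_t((t',\alpha,\nu),p)=1\quad\text{iff}\quad \nu=p=1\ \text{ and }\ (\alpha\ne0^k\ \text{ or }\ t'>t),$$
and let $D_t=D(\tau_t)$. At levels up to $t$, only the choice $0^k$ has no odd gadget. At later levels, every choice has an odd gadget.

**Lemma 1.** *The databases $D_0,\dots,D_L$ have a common size $N=\Theta(Lh^22^h2^m)$. Program $P_k$ infers* `goal` *on $D_t$ iff $t=L$. On each $D_t$, Top-down takes $O(Lh^22^{kh})$ steps, and Bottom-up takes $O(N^k)$ time.*

***Proof.*** The number of facts does not depend on the twist, and the `bit` facts dominate it.

Choose one key of $g$ from each track, in track order. These keys determine a unique walk from $S(g,0,0)$. Each key has even weight, so the walk ends at $S(g,h,\sum_p\tau(g,p))$. Hence, for registers of level $t'-1$ in track order, the choice $V(t',\alpha)$ is blocked iff one of its gadgets is odd. On $D_t$ the search therefore visits only the all-zero registers of levels $0,\dots,t$. It succeeds iff $t=L$.

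At each visited level, Top-down tries at most $2^kh$ gadgets. For each gadget it tries $2^{k(h-1)}$ tuples of keys, and each walk takes $O(h)$ steps.

For Bottom-up, let $G$ be the number of gadgets and $Z$ the number of keys per gadget, so that $N\ge GhZ$. A prefix firing of (R4)–(R6) is determined by one `test` or `trans` fact and at most $k$ keys of its gadget. A prefix firing of (R1)–(R3) is determined by at most one choice and at most $k$ registers of the corresponding level. The total is $O(GhZ^k)=O(N^k)$. □

### 4.2 Isomorphisms

We use four kinds of maps. Each fixes the constants not mentioned in its description. In the first two, $p<p'$ are positions of a gadget $g$.

> 1. The **state flip** between $p$ and $p'$ exchanges $S(g,o,0)$ with $S(g,o,1)$ for all $p\le o<p'$.
>
> 2. The **key flip** between $p$ and $p'$ on track $j$ exchanges $B(g,o,j,0)$ with $B(g,o,j,1)$ for $o\in\{p,p'\}$. It also complements $a_p$ and $a_{p'}$ in every key $K(g,j,u,a)$.
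>
> 3. The **swap** of two siblings exchanges their corresponding constants.
>
> 4. The **translation** by $\gamma_1,\dots,\gamma_L\in\{0,1\}^k$ adds $\gamma_t$ to the index $\alpha$ of each choice and gadget of level $t$. Put $\gamma_t=0^k$ for $t\le0$, and let $\delta_{t,j}=(\gamma_{t-m+1,j},\dots,\gamma_{t,j})$. The translation adds $\delta_{t,j}$ to $u$ in $R(t,j,u)$. It adds $\delta_{t-1,j}$ to $u$ in each key of track $j$ and level $t$.

Inspecting the facts gives the following properties.

- Either flip is an isomorphism from $D(\tau)$ to the database in which $\tau(g,p)$ and $\tau(g,p')$ are complemented.
- A swap is an automorphism of $D(\tau)$ if $\tau$ is zero on both siblings.
- A translation with $\gamma_1=\dots=\gamma_t=0^k$ is an automorphism of $D_t$, because above level $t$ the twist $\tau_t$ does not depend on $\alpha$.

Flips are their own inverses. We allow their two positions to be given in either order, and take a flip between equal positions to be the identity.

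A state $S(g,p,\beta)$ *touches* positions $p$ and $p+1$ of $g$, where these exist. A bit $B(g,p,j,\beta)$ touches position $p$. An atom or assignment touches the positions that its constants touch. It *probes* $g$ if it contains a key of $g$ from each of the $k$ tracks. Flips preserve both touching and probing. No extensional fact probes a gadget, since $k\ge2$.

### 4.3 What a stratum can observe

Fix a general program of width $w$. Put $c=4w+1$ and assume $h\ge c^{w+1}$. Write $M(\tau)$ for the model on $D(\tau)$.

Fix also a twist $\tau$ and a gadget $g$. All positions in this subsection are positions of $g$. Let $\tau^p$ be $\tau$ with $\tau(g,p)$ complemented. The databases $D(\tau^p)$ are isomorphic to one another by flips.

We say that the models *agree up to stratum $i$* if, for every $p$, the models $M(\tau)$ and $M(\tau^p)$ give the same truth value to every ground atom of stratum at most $i$ that does not touch $p$. They agree up to stratum 0, because only the `trans` facts at position $p$ differ.

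Position $p$ is *$q$-free* for an assignment if it lies in an interval of at least $c^q$ positions, none of which the assignment touches. We need one counting observation.

> (∗) Removing at most $2w$ positions from an interval of at least $c^{q+1}$ positions leaves an interval of at least $c^q$ positions.

Indeed, at most $2w+1$ intervals remain, and their total length is at least $c^{q+1}-2w\ge(2w+1)c^q$. Since $w$ constants touch at most $2w$ positions, every firing has a $w$-free position.

**Lemma 2.** *Suppose the models agree up to stratum $i$. Let $\varphi$ be a condition over strata at most $i$, with aggregate depth at most $q$. If $p$ is $q$-free for an assignment $\theta$ to its free variables, then $\varphi\theta$ has the same truth value in $M(\tau)$ and $M(\tau^p)$.*

***Proof.*** We use induction on $\varphi$, for all $p$, $q$, and $\theta$. Atoms are covered by the assumption. Equalities, relations on numbers, and Boolean connectives are immediate.

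Let $\varphi$ be $F(\bar y;\bar z:\psi)$. Let $I$ be an interval of at least $c^q$ positions that contains $p$ and is untouched by $\theta$. For each set $J$ of at most $2w$ positions, use (∗) to choose a position $p_J$ in an interval of at least $c^{q-1}$ positions within $I\setminus J$. Let $f_J$ be the state flip between $p$ and $p_J$. Every constant that $f_J$ moves touches $I$, so $f_J$ fixes $\theta$.

Consider values $\bar b$ for $\bar z$, and let $J$ be the set of positions they touch. Then $p_J$ is $(q-1)$-free for $\theta$ together with $\bar b$. The induction hypothesis and the isomorphism $f_J$ give
$$M(\tau)\models\psi(\theta,\bar b)\iff M(\tau^{p_J})\models\psi(\theta,\bar b)\iff M(\tau^p)\models\psi(\theta,f_J\bar b).$$

For each $J$, the map $f_J$ permutes the tuples that touch exactly $J$, and it fixes numbers. Together these maps give a bijection between the tuples that satisfy $\psi$ in the two models. Corresponding tuples become equal when constants are replaced by blanks. So $F$ receives the same arguments in both models. □

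Call $g$ *hidden up to stratum $i$* if no fact of stratum at most $i$ in $M(\tau)$ or $M(\tau^1)$ probes $g$. By isomorphism, the same then holds in every $M(\tau^p)$.

**Lemma 3.** *If $g$ is hidden up to stratum $i$, then the models agree up to stratum $i$.*

***Proof.*** We use induction on $i$, so assume agreement up to stratum $i-1$. We show that a fact $A$ of stratum $i$ that does not touch $p$, and lies in one of $M(\tau)$ and $M(\tau^p)$, lies in the other. We use an inner induction on the height of $A$, for all $p$ and both directions together.

Let $\theta$ be a firing of smaller height with conclusion $A$. Choose a position $p'$ that is $w$-free for $\theta$. Since $A$ does not probe $g$, there is a track $j$ from which it contains no key of $g$. Let $f$ be the key flip between $p$ and $p'$ on track $j$. It exchanges $D(\tau^p)$ and $D(\tau^{p'})$. It fixes $A$, because $A$ contains none of the affected keys and touches neither position.

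(Case 1) $\theta$ is a firing in $M(\tau)$. Its hypotheses do not touch $p'$, so they hold in $M(\tau^{p'})$ by the induction hypotheses. Its condition holds there by Lemma 2. Hence $A\in M(\tau^{p'})$, and applying $f$ gives $A\in M(\tau^p)$.

(Case 2) $\theta$ is a firing in $M(\tau^p)$. Then $f\theta$ is a firing in $M(\tau^{p'})$ with the same height and conclusion, and $p'$ is $w$-free for it. By the induction hypotheses and Lemma 2, $f\theta$ is a firing in $M(\tau)$. Hence $A\in M(\tau)$. □

The next stratum may probe $g$ and find that it is odd. However, it loses no inference as a result, up to a swap.

**Lemma 4.** *Suppose $\tau$ is zero on $g$ and all its siblings, and $g$ is hidden up to stratum $i$. For every firing $\theta$ of stratum $i+1$ in $M(\tau)$, there is a map $\sigma$, either a swap or the identity, such that $\sigma\theta$ is a firing in $M(\tau^1)$.*

***Proof.*** A firing contains constants of at most $w<h$ gadgets. If it contains a constant of $g$, swap $g$ with a sibling that it does not use. This automorphism gives a firing of the same height with no constant of $g$.

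It remains to show that each firing $\theta$ of stratum $i+1$ in $M(\tau)$ with no constant of $g$ is a firing in $M(\tau^1)$. We use induction on its height. Position 1 is $w$-free for $\theta$. By Lemmas 2 and 3, its condition and its hypotheses from lower strata hold in $M(\tau^1)$.

Let $A$ be a hypothesis of $\theta$ from stratum $i+1$. It is the conclusion of a firing $\theta'$ of smaller height than $\theta$. Apply the swap above to $\theta'$ if needed. This fixes $A$, which contains no constant of $g$ and none of the unused sibling. By induction, the resulting firing is a firing in $M(\tau^1)$. Hence $A\in M(\tau^1)$. □

## 5 Precise complexity bounds

**Theorem 1 (Few strata force many facts).** *Let $P'$ be a general program with $s$ strata and width $w$, where $(4w+1)^{w+1}\le h$. Suppose it infers* `goal` *on $D_L$ but not on $D_{L-1}$. If $1\le r\le m$ and $(s-1)r<L$, then $P'$ infers at least $2^{kr}$ facts on one of $D_0,\dots,D_L$.*

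***Proof.*** Suppose it infers fewer on each. Write $M_t$ for its model on $D_t$.

*Claim 1. No fact in $M_t$ probes a gadget of level greater than $t+r$.*

Suppose a fact probes a gadget of level $t'>t+r$. Consider the $2^{kr}$ translations that are zero outside levels $t'-r,\dots,t'-1$. These levels exceed $t$, so the translations are automorphisms of $D_t$. They fix the probed gadget. They add all possible combinations of vectors to the last $r$ bits of the indices $u$ in its $k$ tracks. The fact contains a key from each track, so it has $2^{kr}$ distinct images in $M_t$, a contradiction.

*Claim 2. For all $i$ and $t$, no fact of stratum at most $i$ in $M_t$ probes a gadget of level greater than $ir$.*

This holds for $i=0$. Assume it for $i$. We prove it for facts of stratum $i+1$ by induction on $t$. For $t\le ir$, it follows from Claim 1.

For $t>ir$, take $\tau=\tau_t$ and $g=(t,0^k,1)$. Then $\tau$ is zero on $g$ and its siblings, and $\tau^1=\tau_{t-1}$. By the claim for $i$, the gadget $g$ is hidden up to stratum $i$. Lemma 4 therefore gives:

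> (†) Every fact of stratum $i+1$ in $M_t$ lies in $M_{t-1}$, possibly after a swap.

Swaps preserve the levels of probed gadgets. In $M_{t-1}$, no fact of stratum $i+1$ probes a level greater than $(i+1)r$. So none does in $M_t$, which proves Claim 2.

Finally, let `goal` be in stratum $i+1\le s$. Then $L>ir$, so (†) applies with $t=L$. It gives $\mathtt{goal}\in M_{L-1}$, a contradiction. □

**Theorem 2 (No stratified program matches Top-down).** *For every $k\ge2$ there is a sequence of finite sets of databases, where the databases in each set have a common size $N$ and $N\to\infty$, such that:*

1. *Top-down of $P_k$ takes $O(\log^2N)$ steps on each database.*
2. *Bottom-up of $P_k$ takes $O(N^k)$ time on each database.*
3. *Every general program equivalent to $P_k$ for* `goal?` *infers $\Omega((N/\log^2N)^k)$ facts on some database in each sufficiently late set.*

***Proof.*** For each large $m$, take the set $\{D_0,\dots,D_L\}$ with
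$$h=\left\lfloor\frac{\log_2m}{2k}\right\rfloor,\qquad L=hm.$$
Use different constants for different $m$, so that a fixed program mentions none of them once $m$ is large.

We have $h^32^{kh}\le h^3\sqrt m=O(m)$. By Lemma 1, $2^m\le N=O(m^22^m)$, and Top-down takes $O(m^2)=O(\log^2N)$ steps. Part 2 is also in Lemma 1.

Fix an equivalent general program with $s$ strata and width $w$. For large $m$, we have $h\ge s$ and $h\ge(4w+1)^{w+1}$. Theorem 1 with $r=m$ gives at least $2^{km}=\Omega((N/\log^2N)^k)$ facts. □

Part 3 counts facts in the model, so it holds however the joins are evaluated. The gap also survives charging Top-down for reading the database.

**Corollary 1 (No polynomial guarantee).** *There is no exponent $e$ such that every plain program with a non-floundering query has an equivalent general program that infers $O((N+T_{td})^e)$ facts.*

***Proof.*** Apply Theorem 2 with $k>e$. On its databases, $N+T_{td}=O(N)$. □

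***Example.*** On these databases, the extended evaluation of [22] answers the running example in $O(N)$ total time. Any correct stratified rewriting has a worst case within a factor $O(\log^{2k}N)$ of the original rules, or worse. ∎

## 6 When stratified rules suffice

### 6.1 Dependency graphs

The *dependency graph* of a plain program has the intensional predicates as vertices. It has a positive or negative edge from $p$ to $q$ when a rule for $p$ has a positive or negated hypothesis on $q$. Its *root* is the predicate of the query. We consider graphs in which every vertex is reachable from the root and no negative edge lies on a cycle. Such a graph is *obstructed* if some negative edge is reachable from a cycle.

In $P_k$, the negated predicate depends on a recursive one. To cover all obstructed graphs, we first remove this recursion. The resulting bound is for plain programs, and it counts firings.

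Let $Q_k$ consist of (R1)–(R3) and the following rule, which has a hypothesis `adj(zi,zj)` for every $i<j$.

```
blocked(v,X) ← test(v,s), key(s,x1,z1), ..., key(s,xk,zk),
               adj(z1,z2), adj(z1,z3), ..., adj(z(k-1),zk).           (R4')
```

**Lemma 5.** *For every $k\ge2$ there is a sequence of finite sets of databases, of common size $N\to\infty$, on which Top-down of $Q_k$ takes $O(\log^2N)$ steps. Every plain program equivalent to $Q_k$ for* `goal?` *has $\Omega((N/\log^2N)^{k/2})$ firings on some database in each sufficiently late set.*

***Proof.*** Keep the registers, the choices, the $h$ gadgets per choice, and the definition of $\tau_t$. Change the inside of each gadget $g$ as follows.

Its positions are now the tracks $1,\dots,k$. Its only state is $S(g,0,0)$, and it has no bits. Its keys are $K(g,j,u,a)$, where $a$ has one bit $a_{j'}$ for each track $j'\ne j$. The sum of these bits must be $\tau(g,j)$ if $j\ne1$, and $\tau(g,1)+1$ if $j=1$. The `test` and `key` facts have the same form as before. In place of the `bit`, `trans`, and `accept` facts, include
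$$\mathtt{adj}(K(g,j,u,a),\,K(g,j',u',a'))\qquad\text{whenever } j<j' \text{ and } a_{j'}=a'_j.$$

Pairwise adjacent keys, one per track, describe a graph on the tracks with the prescribed degree parities. Such a graph exists iff these parities sum to zero, that is, iff $g$ is odd. So again `goal` holds on $D_t$ iff $t=L$. Now $N=\Theta(Lh\,2^{2m})$, and Top-down takes $O(Lh)$ steps.

A key of $g$ from track $j$ now *touches* position $j$. Thus a firing probes $g$ iff it touches every position. The *flip* between $p$ and $p'$ complements $a_{p'}$ in the keys of $g$ from track $p$, and $a_p$ in those from track $p'$. It is an isomorphism that complements $\tau(g,p)$ and $\tau(g,p')$. It preserves touching and moves only constants that touch $p$ or $p'$. Swaps and translations are unchanged, and the models still agree up to stratum 0.

Fix a plain program of width $w<h$. Call $g$ *hidden up to stratum $i$* if no firing of stratum at most $i$ in $M(\tau)$ or $M(\tau^1)$ probes $g$. The earlier proofs apply with these changes.

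- In Lemma 3, the firing $\theta$ does not probe $g$, so choose $p'$ to be a position it does not touch. Let $f$ be the flip between $p$ and $p'$. It fixes $A$, which touches neither position. Negated hypotheses do not touch $p'$, so they keep their truth values by agreement on lower strata. This replaces the use of Lemma 2.
- In Lemma 4, negated hypotheses likewise keep their truth values by Lemma 3.
- In Theorem 1, replace facts by firings in Claims 1 and 2 and in (†). Translations act on firings, and Lemma 4 is already stated for firings. At the end, apply (†) to a firing with conclusion `goal`.

With $h$ and $L$ as in Theorem 2 and $r=m$, some $D_t$ therefore has at least $2^{km}$ firings once $m$ is large. The bounds follow from $2^{m}\le N=O(m^22^{2m})$ and $Lh=O(m^2)$. □

**Theorem 3 (Dichotomy for dependency graphs).** *Let $G$ be a dependency graph.*

1. *If $G$ is not obstructed, every plain program with graph $G$ and a non-floundering query has an equivalent plain program whose Bottom-up time is $O(N+T_{td})$.*
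2. *If $G$ is obstructed, then for every $k\ge1$ there are a plain program with graph $G$, a non-floundering query, and an infinite family of databases with $T_{td}=O(\log^2N)$, on which every equivalent plain program has $\Omega((N/\log^2N)^k)$ firings in the worst case.*

***Proof.*** (Part 1) We copy predicates, following the labeling idea of Balbin et al. [3]. Call a predicate *high* if a negative edge is reachable from it, and *low* otherwise. No high predicate lies on a cycle.

Unfold the query into a tree of predicate occurrences. The children of a high occurrence are the intensional hypotheses of its rules, ordered by rule and then from left to right. Low occurrences are leaves. The tree is finite. Give each high occurrence a private copy of its rules, which refers to the copies for its children. Give each low occurrence a private copy of all rules reachable from it. Apply DT, treating a negated hypothesis as a demand for its atom.

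Traverse the tree depth-first and assign increasing strata. At a high occurrence, assign a new stratum to its demand predicates on entry, and another to its predicate on exit. At a low occurrence, assign one new stratum to all its copies and their demand predicates.

Demand for an occurrence comes from the demand for its parent and from earlier siblings. Answers for a high occurrence come from its own demand and from its children. All other dependencies stay within a low occurrence, where no intensional predicate is negated. So the program is stratified.

By induction on these strata, the demand facts of each copy are the subqueries asked of that copy, and its inferred facts are their answers. For a high occurrence, this follows directly from the rules of DT. For a low occurrence, it is the correctness of DT without negation, since negated extensional hypotheses are fixed filters.

After erasing the names of copies, every nonempty prefix firing is thus a step of Top-down on the original program. Each step arises a bounded number of times, which gives the time bound.

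(Part 2) Choose a vertex $p$ on a cycle from which a negative edge is reachable. Choose three walks in $G$:

- a walk from the root to $p$ that ends with a positive edge, going around the cycle if necessary;
- a cycle from $p$ to itself, all of whose edges are positive;
- a walk from $p$ whose last edge is its only negative edge.

Program $Q_{2k}$ has three dependencies: from `goal` to `reach`, from `reach` to itself, and negatively from `reach` to `blocked`. Lengthen them to match the three walks by inserting predicates that pass their arguments on unchanged.

For the first walk, put nullary predicates before `goal`, using negation at negative edges, and query the first predicate of the chain. For the third walk, if predicates are inserted, the last of them has as its body the `next` hypotheses of (R3) followed by `not blocked(v,X)`.

Each predicate now corresponds to a vertex of $G$. Merge predicates that correspond to the same vertex. Use an extra constant argument to distinguish them, and pad their argument lists with constants. Realize the remaining vertices and edges by ground rules whose first hypothesis is a new extensional predicate, which has no facts in our databases.

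The resulting program has graph $G$, and all its subqueries are fully bound. On the databases of Lemma 5, its Top-down cost changes by a constant factor. Its query expresses either `goal` or its negation. Any equivalent plain program can therefore be made to infer `goal` correctly on these databases by adding one ground rule. The proof of Lemma 5 uses correctness only on these databases, so it gives the bound. □

***Example.*** The three examples treated in [22] are a transitive closure that negates another, an example of Balbin et al., and an example of Meskes and Noack. All have obstructed graphs. In the last, the negated predicate is not recursive, and Theorem 3 shows that this restriction gives no general guarantee. The theorem concerns the hardest programs with these graphs, and does not assert a gap for the three examples themselves. ∎

### 6.2 Databases with a successor relation

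A database is *ordered* if its predicates `first`, `succ`, and `last` list without repetition all constants $c_1,\dots,c_n$ of the database, program, and query, where $n\ge2$. These facts count toward $N$. They remove the symmetries used above.

**Theorem 4 (With successor, two strata nearly match Top-down).** *For every plain program and non-floundering query, there is a plain program with two strata that gives the same answers on all ordered databases and has Bottom-up time $O((N+T_{td})\log N)$.*

***Proof.*** The first stratum builds indices. The second simulates a deterministic machine that reads the database through these indices and runs the extended evaluation of [22].

*Indices.* Arrange the constants in a binary tree, where $c_i$ has children $c_{2i}$ and $c_{2i+1}$ when these exist:

```
left(x,y)   ← first(x), succ(x,y).
right(x,z)  ← left(x,y), succ(y,z).
left(x',z') ← right(x,z), succ(x,x'), succ(z,z').
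```

From these define `parent(y,x)`, meaning that `x` is the parent of `y`, and predicates for having a left or right child. For each extensional predicate $e$ of arity $a$, and $1\le j\le a$, add
$$
\begin{aligned}
e_j(x_1,\dots,x_j)&\leftarrow e(x_1,\dots,x_a).\\
e^*_j(x_1,\dots,x_j)&\leftarrow e_j(x_1,\dots,x_j).\\
e^*_j(x_1,\dots,x_{j-1},x)&\leftarrow e^*_j(x_1,\dots,x_{j-1},y),\ \mathtt{parent}(y,x).
\end{aligned}
$$
The tree has depth $O(\log n)$, so this stratum has $O(N\log n)$ prefix firings.

*Machine.* The machine has a finite control and a fixed number of registers, each holding a constant or a pointer to a cell. A cell has a tag from a finite set and two pointers, and is never modified. Initially there is one cell, tagged nil, which points to itself. An instruction can:

- copy a register;
- create a cell, or read a cell and branch on its tag;
- load $c_1$ or $c_n$, or move from a constant to an existing child or parent;
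- branch on an atom of stratum at most 1 whose arguments are in registers;
- output a tuple of constants from registers.

The machine can enumerate the facts of $e$. For fixed $x_1,\dots,x_{j-1}$, the constants $y$ with $e_j^*(x_1,\dots,x_{j-1},y)$ are closed under taking parents. They can therefore be traversed depth-first with $O(1)$ instructions per node. At each node that satisfies $e_j$, the machine starts the traversal for argument $j+1$, or records a fact if $j=a$. Nullary predicates are tested directly.

The machine converts between $c_i$ and the list of bits of $i$ by following the path between $c_i$ and the root. Reading the database thus takes $O(N\log n)$ instructions. Constants of the program and query are read in the same way, from singleton predicates.

The extended evaluation of [22] performs $O(N+T_{td})$ operations on tables and worklists. These can be implemented by copying, incrementing, and comparing $O(\log n)$-bit numbers, and by accessing an initially empty memory addressed by fixed-length tuples of such numbers. Represent numbers as lists of bits and the memory as a binary trie. To write to memory, copy the path from the root of the trie to the address [20]. Each operation then takes $O(\log n)$ instructions. Including input and output, the machine runs for $O((N+T_{td})\log n)$ instructions.

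*Simulation.* This bound is polynomial in $n$. So for some fixed $b$, the $b$-tuples of constants in lexicographic order suffice as time stamps. Name each cell by the time of its creation, and reserve the first time stamp for the nil cell.

A fact $\mathtt{conf}_\lambda(\bar t,\bar x)$ says that at time $\bar t$ the control state is $\lambda$ and the registers hold $\bar x$. A fact $\mathtt{cell}_\kappa(\bar t,\bar y,\bar z)$ records a cell with tag $\kappa$ and pointers $\bar y,\bar z$. The nil cell and the initial configuration are defined using `first` and `succ`.

For each instruction, each of its outcomes, and each $1\le i\le b$, add the rule
$$
\begin{aligned}
\mathtt{conf}_{\lambda'}(t_1,\dots,t_{i-1},t',f,\dots,f,\ \bar x')\leftarrow\ &\mathtt{conf}_\lambda(\bar t,\bar x),\ H,\ \mathtt{succ}(t_i,t'),\\
&\mathtt{last}(t_{i+1}),\dots,\mathtt{last}(t_b),\ \mathtt{first}(f).
\end{aligned}
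$$
Here $\lambda'$ and $\bar x'$ are the new control state and registers. The hypothesis $H$, if needed, reads a cell, obtains a constant, or tests an atom of stratum at most 1. Only these tests are ever negated. An instruction that creates a cell or outputs a tuple has one more rule, which infers the cell or the answer from the configuration.

By induction on time stamps, these rules infer exactly the configurations, cells, and outputs of the run. In each rule, every hypothesis after the first has at most one match, given the hypotheses to its left. Each instruction therefore causes $O(1)$ prefix firings, and the bound follows. □

## 7 Related work and conclusion

Balbin et al. [3] copy predicates to separate the contexts in which they are demanded, and Chen [7] simplifies their labeling. Part 1 of Theorem 3 uses this idea. Part 2 shows that its guarantee extends to no further dependency graph, whatever plain stratified rewriting is used.

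Meskes and Noack [15] preserve stratification by omitting negated hypotheses from the rules for demand. Alviano et al. [1] restrict the passing of bindings so that no new recursion arises, and they also handle stratified aggregates. These methods can infer irrelevant facts. Theorem 2 shows that, without order, every stratified method must sometimes do so on a large scale. We know of no earlier lower bound that compares Top-down with all equivalent stratified programs.

Kerisit and Pugin [11], Ramakrishnan et al. [18], Ross [19], and Behrend [5] add control to the evaluation of rewritten rules. Tekle and Liu [22] obtain the guarantee $O(N+T_{td})$ in this way. Corollary 1 shows that, on unordered databases, stratified rewriting alone cannot come within a fixed polynomial of that guarantee.

Kolaitis [12] separates stratified programs from fixed-point logic, and Grohe [8] proves arity hierarchies for fixed-point logics. Those results concern which queries can be expressed. Our queries are expressible with two strata, and the competing programs may have any arity.

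The lower bound draws on several known tools: the parity gadgets of Cai, Fürer, and Immerman [6], bijections for counting and aggregation [9, 10], existential pebble games for Datalog [13], and orbit counting as used for symmetric circuits [2]. The new part is the level construction, together with the induction that limits how far each stratum can follow the demand.

Papadimitriou [16] shows that rules with a successor relation can simulate polynomial-time computation. Theorem 4 combines such a simulation with the standard logarithmic simulation of mutable memory by immutable cells [17, 20]. Its indices make the input readable in nearly linear time. It shows that the assumption of unordered constants is needed, and is not intended as a practical transformation.

Future work includes deciding whether the logarithmic factor in Theorem 4 is necessary. It also includes determining the cost of demand when recursion may pass through counting or universal quantification, which our lower bounds do not cover.

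## References

[1] M. Alviano, N. Leone, P. Veltri, J. Zangari. Enhancing magic sets with an application to ontological reasoning. *Theory and Practice of Logic Programming* 19, 2019.

[2] M. Anderson, A. Dawar. On symmetric circuits and fixed-point logics. *Theory of Computing Systems* 60, 2017.

[3] I. Balbin, G. S. Port, K. Ramamohanarao, K. Meenakshi. Efficient bottom-up computation of queries on stratified databases. *Journal of Logic Programming* 11, 1991.

[4] F. Bancilhon, D. Maier, Y. Sagiv, J. D. Ullman. Magic sets and other strange ways to implement logic programs. *PODS*, 1986.

[5] A. Behrend. Soft stratification for magic set based query evaluation in deductive databases. *PODS*, 2003.

[6] J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12, 1992.

[7] Y. Chen. Magic sets and stratified databases. *International Journal of Intelligent Systems* 12, 1997.

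[8] M. Grohe. Arity hierarchies. *Annals of Pure and Applied Logic* 82, 1996.

[9] L. Hella. Logical hierarchies in PTIME. *Information and Computation* 129, 1996.

[10] L. Hella, L. Libkin, J. Nurmonen, L. Wong. Logics with aggregate operators. *Journal of the ACM* 48, 2001.

[11] J.-M. Kerisit, J.-M. Pugin. Efficient query answering on stratified databases. *FGCS*, 1988.

[12] P. G. Kolaitis. The expressive power of stratified logic programs. *Information and Computation* 90, 1991.

[13] P. G. Kolaitis, M. Y. Vardi. On the expressive power of Datalog: tools and a case study. *Journal of Computer and System Sciences* 51, 1995.

[14] Y. A. Liu, S. D. Stoller. From Datalog rules to efficient programs with time and space guarantees. *ACM Transactions on Programming Languages and Systems* 31, 2009.

[15] M. Meskes, J. Noack. The generalized supplementary magic-sets transformation for stratified Datalog. *Information Processing Letters* 47, 1993.

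[16] C. H. Papadimitriou. A note on the expressive power of Prolog. *Bulletin of the EATCS* 26, 1985.

[17] N. Pippenger. Pure versus impure Lisp. *ACM Transactions on Programming Languages and Systems* 19, 1997.

[18] R. Ramakrishnan, D. Srivastava, S. Sudarshan. Controlling the search in bottom-up evaluation. *JICSLP*, 1992.

[19] K. A. Ross. Modular stratification and magic sets for Datalog programs with negation. *Journal of the ACM* 41, 1994.

[20] N. Sarnak, R. E. Tarjan. Planar point location using persistent search trees. *Communications of the ACM* 29, 1986.

[21] K. T. Tekle, Y. A. Liu. Precise complexity analysis for efficient Datalog queries. *PPDP*, 2010.

[22] K. T. Tekle, Y. A. Liu. Extended magic for negation: efficient demand-driven evaluation of stratified Datalog with precise complexity guarantees. *ICLP Technical Communications*, EPTCS 306, 2019. arXiv:1909.08246.
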